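\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Wb}{\overline{\mathbf{W}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ue}{U_{\mathrm{e}}}

\begin{document}

\title{User-Centric Split Federated Learning in Cell-Free MIMO: Tight Convergence Rates and an Inverse-Square Law for the AP-Cluster Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the convergence rate of user-centric split federated learning (UCSFL), a two-level aggregation scheme proposed by Wang \emph{et al.} for cell-free multiple-input multiple-output (CF-MIMO) networks. For smooth and strongly convex losses, their bound on the optimality gap grows with the number $T$ of rounds. We prove that, under independent random clustering, the gap of every user's last model is at most a constant times the centralized statistical rate plus a network term of order $T^{-2}$ and an exponentially small term. The bound has no logarithmic factor and does not assume bounded gradients. With $U$ users, $M$ access points (APs), and clusters of size $C\ge M/U$, the network term is proportional to $M(M+U)U^{-2}(1/C-1/M)^2$. We prove a lower bound that matches both polynomial terms in all parameters, including the condition number. It holds for every nonincreasing learning-rate schedule, and also for every load-balanced clustering policy, even an adaptive one. Finally, when no cluster contains more than half of the APs and the average AP load is at least one, we determine the optimal rate over schedules that need not be monotone. The network then costs only an explicit logarithmic factor, and this factor is unavoidable.
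\end{abstract}

\section{Introduction}

In a user-centric CF-MIMO network, each user equipment (UE) is served by its own cluster of APs. Wang \emph{et al.} \cite{wang} used this structure for split federated learning. In their UCSFL framework, each AP averages the models of the UEs it serves, and each UE receives the average of the results over its cluster. Their main theorem bounds the optimality gap by a quantity that decreases with the cluster size $C_u$. On this basis, they use $C_u$ as a measure of accuracy in resource allocation.

However, \cite[Theorem 1]{wang} does not establish convergence. Its constant $R$ is of order $T^2$, so the bound grows linearly in $T$, and changing $C_u$ changes the bound by at most a factor of two. A sharper analysis alone cannot repair this. The theorem uses the learning rate $2/(\mu(t+\iota))$ with $\iota=T-1$ for large $T$. On the noiseless loss $\mu w^2/2$, this multiplies the initial error by
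\[
\prod_{t=1}^T\Big(1-\frac{2}{t+\iota}\Big)=\frac{(\iota-1)\iota}{(T+\iota-1)(T+\iota)}\longrightarrow\frac14 .
\]

UCSFL is an instance of decentralized stochastic gradient descent (SGD), for which much stronger results are available. Koloskova \emph{et al.} \cite{kol} treated random symmetric mixing matrices and obtained a $T^{-1}$ term with linear speedup plus a $T^{-2}$ network term. Their bound contains logarithmic factors and controls a time average of the loss at the network average. Their lower bound concerns a fixed matrix, no noise, and condition number one. For a fixed symmetric matrix, Takezawa \emph{et al.} \cite{tak} refined the noise term by using the whole spectrum, and Versini \emph{et al.} \cite{ver} obtained linear speedup for local iterates under higher-order smoothness. Wu \emph{et al.} \cite{wu} used a learning-rate cooldown to obtain an $O(1/T)$ bound for the last local iterate, on a fixed network with bounded subgradients. Random groups and random neighbors were studied in \cite{mosh,epi}, and overlapping server coverage in \cite{qu}.

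Another line of work gives lower bounds for Local SGD through the bias that noise or heterogeneity creates on nonquadratic losses \cite{wood,glas,patel}. It is also known that several mixing steps per gradient step reduce the influence of the network \cite{yuan}.

These works do not determine how the accuracy of UCSFL depends on the cluster sizes, or how much a better clustering policy or learning rate can gain. This paper addresses both questions. Its contributions are the following.

\begin{itemize}
\item We bound the gap of the last model of every UE, for arbitrary cluster sizes and without logarithmic factors. The network enters through an explicit inverse-square law (Theorem~\ref{th1}).
\item We prove a lower bound for all nonincreasing schedules. For equal cluster sizes, it matches both polynomial terms of the upper bound up to an absolute constant. It also applies to every load-balanced clustering policy (Theorem~\ref{th2}).
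\item We determine the optimal rate over schedules that need not be monotone. It can be polynomially smaller than the rate of any nonincreasing schedule (Theorem~\ref{th3}).
\end{itemize}

Section~\ref{s2} gives the model and the upper bound. Section~\ref{s3} formulates the worst-case problem and states the lower bound. Section~\ref{s4} presents the optimal schedule. Section~\ref{s5} discusses consequences and limitations, and Section~\ref{s6} concludes. The proofs are in the appendices. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{System Model}\label{s2}

Consider $U\ge2$ UEs and $M\ge2$ APs. In each round, UE $u$ is served by a set $\psi_u$ of $C_u\ge1$ APs. The sets may change between rounds, but their sizes are fixed. Let $b_{m,u}$ be the indicator of $m\in\psi_u$, and let $N_m=\sum_u b_{m,u}$ be the load of AP $m$. Define
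\[
S=\sum_u C_u,\qquad K=\frac SM,\qquad \pi_u=\frac{C_u}{S},\qquad q_u=\frac{C_u}{M},\qquad \Ue=\frac1{\sum_u\pi_u^2}.
\]
Thus $S$ is the number of links, $K$ is the average AP load, and $\Ue\le U$ is the effective number of UEs.

\subsection{User-Centric Split Federated Learning Model}

We follow the protocol of \cite{wang}, with each round starting from the model aggregated for each UE in the previous round. Let $\W_{u,t}$ be the complete model of UE $u$ at the start of round $t$, and let $F_u$ be its loss. The UE and its APs jointly compute a stochastic gradient $\nabla F_u(\W_{u,t})+\bm\xi_{u,t}$, which does not depend on the splitting point. The gradient step and the two levels of aggregation give
\begin{equation}\label{rec}
\W_{u,t+1}=\sum_v(\bP_t)_{uv}\big[\W_{v,t}-\eta_t(\nabla F_v(\W_{v,t})+\bm\xi_{v,t})\big],
\qquad
(\bP_t)_{uv}=\frac1{C_u}\sum_{m\in\psi_u}\frac{b_{m,v}}{N_m},
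\end{equation}
where the clusters are those of round $t$. All UEs start from the same point $\W_1$.

The matrix $\bP_t$ is row-stochastic and has rank at most $M$. The matrix with entries $\pi_u(\bP_t)_{uv}$ is symmetric and positive semidefinite. Hence $\bm\pi^{\mathsf T}\bP_t=\bm\pi^{\mathsf T}$, and $\bP_t$ is self-adjoint with spectrum in $[0,1]$ for the inner product $\langle\bz,\bz'\rangle_\pi=\sum_u\pi_uz_uz'_u$. We accordingly define the global loss and the network average by
\[
F=\sum_u\pi_uF_u,\qquad \Wb_t=\sum_u\pi_u\W_{u,t}.
\]
The minimizer of $F$ is $\W^*$ and its minimum is $F^*$. For equal cluster sizes, $F$ is the unweighted average loss. Section~\ref{s5} quantifies the difference in general.

\subsection{Convergence Analysis}

We use the following assumptions.

\begin{assumption}\label{a1}
Each $F_u$ has a $\beta$-Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{a2}
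Each $F_u$ is $\mu$-strongly convex. We write $\alpha=\beta/\mu$.
\end{assumption}
\begin{assumption}\label{a3}
Given the past, the vectors $\bm\xi_{1,t},\dots,\bm\xi_{U,t}$ are independent, have mean zero, and have second moments at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{a4}
$\|\W_1-\W^*\|\le D$ and $\sum_u\pi_u\|\nabla F_u(\W^*)\|^2\le\zeta^2$.
\end{assumption}
\begin{assumption}\label{a5}
In each round, the sets $\psi_u$ are uniformly random subsets of sizes $C_u$. They are independent of each other, of the past, and of the current noise.
\end{assumption}

In the notation of \cite{wang}, $\sigma^2=L\epsilon^2$. Assumption~\ref{a4} only names two constants, and one may take $\zeta^2=2\beta\Gamma$ with $\Gamma=F^*-\sum_u\pi_u\min F_u$. Assumption~\ref{a5} specifies a joint law with the marginals $\Pr(m\in\psi_u)=C_u/M$ assumed in \cite{wang}. Marginals alone cannot give convergence, since under a uniformly random perfect matching of UEs to APs no two UEs ever communicate.

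Put $\nu=1-\min_uq_u$ and $\nu_-=1-\max_uq_u$, and define
\begin{equation}\label{Lam}
p=\frac{K}{K+2},\qquad
\Lambda=\frac{\nu^2}{K^2}\Big(1+\frac UM\Big),\qquad
\Lambda_-=\frac{\nu_-^2}{K^2}\Big(1+\frac{\Ue}M\Big).
\end{equation}
If $K\ge1$, as in \cite{wang}, then $1/3\le p<1$. If all cluster sizes equal $C$, then $\Ue=U$ and
\begin{equation}\label{law}
\Lambda=\Lambda_-=\frac{M(M+U)}{U^2}\Big(\frac1C-\frac1M\Big)^2 .
\end{equation}

\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a5} hold. Put $n=\lfloor T/4\rfloor$ and $\iota=32\alpha/p$, and suppose that $n\ge\iota+p^{-1}\ln(S+2M)$. Choose the nonincreasing learning rate
\begin{equation}\label{sched}
\eta_t=\frac4\mu\times
\begin{cases}
1/\iota,&1\le t\le n,\\
1/(t-n+\iota),&n<t\le2n,\\
(3n+1-t)^2/\big(n^2(n+\iota)\big),&2n<t\le3n,\\
0,&3n<t\le T.
\end{cases}
\end{equation}
Then every UE $u$ satisfies
\begin{equation}\label{ub}
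\E F(\W_{u,T+1})-F^*\lesssim
\frac{\sigma^2}{\mu\Ue T}
+\frac{\beta\Lambda(\zeta^2+p\sigma^2)}{\mu^2T^2}
+\mu D^2e^{-pT/(40\alpha)} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Once the contraction factor of $\bP_t$ is known, the two polynomial terms have the form familiar from \cite{kol} and \cite[Proposition 1]{tak}. Theorem~\ref{th1} estimates that factor for two-level aggregation, removes the logarithms, allows nonsymmetric matrices, and bounds the loss of each UE's own last model. The same bound holds for a UE with one AP as for a UE with many. For equal cluster sizes, the leading term does not depend on $C$.

\section{Limits of AP Clustering for UCSFL: Problem Formulation and Lower Bound}\label{s3}

\subsection{Problem Formulation}

A \emph{schedule} is a deterministic sequence $\bm\eta=(\eta_1,\dots,\eta_T)$ with $0\le\eta_t\le1/(2\mu)$. It may depend on $T$ and on all the parameters above. For $\alpha\ge4$, this range contains all learning rates up to $2/\beta$. Given a clustering rule, the worst-case gap of the worst UE is
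\[
\mathcal E_T(\bm\eta)=\sup\ \max_u\big(\E F(\W_{u,T+1})-F^*\big).
\]
The supremum is over all dimensions, losses, noise laws, and initial points that satisfy Assumptions \ref{a1}--\ref{a4}.

A clustering policy is \emph{load-balanced} if, in every round, each UE $u$ has $C_u$ APs and each AP serves exactly $K$ UEs. The policy may be static or random, and it may depend on the losses and on the whole training history.

\subsection{Lower Bound}

\begin{theorem}\label{th2}
Let $\alpha\ge2$, $\max_u\pi_u\le1/2$, and $T\ge\alpha/p$. Suppose that the clusters follow either Assumption~\ref{a5} or any load-balanced policy. Then every nonincreasing schedule satisfies
\begin{equation}\label{lb}
\mathcal E_T(\bm\eta)\gtrsim\min\Big\{\mu D^2,\
\frac{\sigma^2}{\mu\Ue T}+\frac{\beta\Lambda_-(\zeta^2+p\sigma^2)}{\mu^2T^2}\Big\}.
\end{equation}
The bound remains true if every UE outputs the exact average $\Wb_{T+1}$.
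\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

By \eqref{law}, the polynomial terms of \eqref{ub} and \eqref{lb} coincide for every common cluster size $1\le C\le M$. For unequal sizes with $C_u\le\min\{M/2,\,rS/U\}$, we have $\Ue\ge U/r$ and thus $\Lambda\le4r\Lambda_-$. In particular, the factor $\beta/\mu^2$ in the network term is necessary, both for noise and for heterogeneity. The lower bound of \cite{kol}, which has $\beta=\mu$ and $\sigma=0$, does not address this dependence.

\section{Optimal Learning Rate for UCSFL: Proposed Schedule}\label{s4}

Theorem~\ref{th2} requires monotonicity. A round with $\eta_t=0$ is a pure aggregation round, so a nonmonotone schedule can imitate multi-step gossip \cite{yuan} without changing the protocol. For $\sigma>0$, define
\[
\Xi=\frac{\alpha\Ue(\sigma^2+\zeta^2)}{\sigma^2T},\qquad
\chi=1+\frac{\ln(1+\Xi)}{\ln(1+K)},\qquad
k_*=\lceil4\chi\rceil .
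\]
The \emph{spaced schedule} is built as follows. Let $T'=\lfloor T/k_*\rfloor$, and divide the last $k_*T'$ rounds into $T'$ consecutive groups of $k_*$ rounds. In the first round of group $j$, use the $j$th value of \eqref{sched}, computed with horizon $T'$ and $p=1/3$. In all other rounds, use the learning rate zero.

\begin{theorem}\label{th3}
Let Assumption~\ref{a5} hold, with $\alpha\ge2$, $\sigma>0$, $K\ge1$, and $C_u\le M/2$ for all $u$. Suppose that $\lfloor T/(4k_*)\rfloor\ge96\alpha+3\ln(3S)$. Then
\begin{equation}\label{all}
\min\Big\{\mu D^2,\ \frac{\chi\,\sigma^2}{\mu\Ue T}\Big\}
\lesssim\inf_{\bm\eta}\mathcal E_T(\bm\eta)\lesssim
\frac{\chi\,\sigma^2}{\mu\Ue T}+\mu D^2e^{-T/(120\alpha k_*)},
\end{equation}
where the infimum is over all schedules. The spaced schedule attains the upper bound.
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

Theorem~\ref{th3} does not require the cluster sizes to be comparable. The optimal rate depends on them only through $\Ue$ and $\ln(1+K)$.

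\section{Discussion}\label{s5}

\subsection{Choice of the Cluster Size}

Take equal sizes with $M/U\le C\le M/2$. Suppose that the conditions on $T$ hold, that the exponential terms are negligible, and that $\mu D^2$ is not the smaller term in the lower bounds. Relative to the centralized rate $\sigma^2/(\mu UT)$, the best nonincreasing schedule loses a factor of order $1+\Lambda\Xi$. It attains the centralized rate if and only if
\[
C^2\gtrsim\frac{\alpha M(M+U)}{UT}\Big(1+\frac{\zeta^2}{\sigma^2}\Big).
\]
Beyond this size, further links improve the worst-case gap by at most a constant factor. A power of $C_u$, the accuracy measure of \cite{wang}, does not capture this saturation.

The best general schedule loses a factor of order $\chi$ instead. For example, let $C=1$, $M=U$, $\alpha=2$, $\zeta=\sigma=\mu D$, and $T=\lceil\sqrt U\rceil$, with $U$ large. The two factors are then of order $\sqrt U$ and $\ln U$.

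\subsection{A Load-Balanced Policy That Attains the Bound}

Suppose that all sizes equal a divisor $C$ of $M$ and that $K\ge2$ is an integer. Split the APs into $C$ layers of equal size. In each layer and round, independently assign the UEs to the APs by a uniformly random partition into groups of size $K$. This policy satisfies both association assumptions of \cite{wang}.

Here $\bP_t$ is the average of $C$ independent orthogonal projections. By symmetry and a trace computation, each has expectation $\tau\mathbf I$ on $\one^\perp$, where $\tau=(M/C-1)/(U-1)\le\min\{1,2\nu\}/K$. For $\bz\perp\one$, it follows that
\[
\E\|\bP_t\bz\|_\pi^2=\big(\tau/C+(1-1/C)\tau^2\big)\|\bz\|_\pi^2\le\min\{1-p,\,4\Lambda\}\|\bz\|_\pi^2,
\]
where we used that $\nu=0$ or $\nu\ge1/2$. This is the conclusion of Lemma~\ref{l1} below, so Theorem~\ref{th1} holds for this policy as well. By Theorem~\ref{th2}, its polynomial terms are optimal among load-balanced policies with nonincreasing schedules.

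\subsection{Unequal Cluster Sizes}

Unequal sizes reweight the UEs, an effect known as objective inconsistency \cite{nova}. If the intended loss is $F_{\rm av}=U^{-1}\sum_uF_u$, the worst-case error of the limit $\W^*$ is exactly
\[
\sup\big(F_{\rm av}(\W^*)-\min F_{\rm av}\big)=\frac{\zeta^2}{2\mu}\Big(\frac S{U^2}\sum_u\frac1{C_u}-1\Big).
\]
To see this, put $c_u=1/(U\pi_u)-1$. The bracket on the right equals $\sum_u\pi_uc_u^2$, and $\nabla F_{\rm av}(\W^*)=\sum_u\pi_uc_u\nabla F_u(\W^*)$. Strong convexity and the Cauchy--Schwarz inequality give the upper bound. Equality holds for $F_u(w)=\mu w^2/2+g_uw$ with $g_u$ proportional to $c_u$. Enlarging the cluster of a single UE can therefore create an error floor for $F_{\rm av}$.

\subsection{Limitations}

The lower bounds concern recursion \eqref{rec}, and not every algorithm that could run on the network. For very unequal cluster sizes, Theorems~\ref{th1} and~\ref{th2} leave a gap between $\Lambda$ and $\Lambda_-$. We do not claim that the exponential terms or the conditions on $T$ are optimal. As in \cite{wang}, the theory assumes strongly convex losses.

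\section{Conclusion}\label{s6}

We have given upper and lower bounds for the last models produced by UCSFL. With equal cluster sizes, an average AP load of at least one, and a nonincreasing learning rate, the cluster size acts only on the $T^{-2}$ term, through the inverse-square law \eqref{law}. No load-balanced policy improves this law. With general schedules, the cost of the network falls to the factor $\chi$, which is optimal under the conditions of Theorem~\ref{th3}.

\appendices

\section{Proof of Theorem \ref{th1}}\label{appA}

We first estimate the contraction produced by one aggregation. We then turn any contraction estimate into a last-iterate bound.

\subsection{Contraction of the Two-Level Aggregation}

\begin{lemma}\label{l1}
Under Assumption~\ref{a5}, there is a number $\lambda\le1-p$ with $\lambda\lesssim\Lambda$ such that
\begin{equation}\label{con}
\E\|\bP_t\bz\|_\pi^2\le\lambda\|\bz\|_\pi^2\qquad\text{whenever }\bm\pi^{\mathsf T}\bz=0.
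\end{equation}
\end{lemma}

\begin{proof}
Drop the index $t$ and let $\|\bz\|_\pi=1$. The APs are exchangeable. At AP 1, the indicators $b_u=b_{1,u}$ are independent Bernoulli variables with means $q_u=K\pi_u$. Write $N=\sum_ub_u$.

For $u\ne v$, Jensen's inequality gives
\[
\pi_u\E P_{uv}=\frac{q_uq_v}{K}\,\E\frac1{2+\sum_{w\ne u,v}b_w}\ge p\,\pi_u\pi_v .
\]
Since the spectrum of $\bP$ lies in $[0,1]$,
\[
\E\|\bP\bz\|_\pi^2\le\E\langle\bz,\bP\bz\rangle_\pi
=1-\frac12\sum_{u,v}\pi_u\E P_{uv}(z_u-z_v)^2\le1-p .
\]

It remains to prove the bound of order $\Lambda$. Let $a_m$ be the average of $z_v$ over the UEs of AP $m$, with $a_m=0$ if there are none. Put $X_u=\sum_m(b_{m,u}-q_u)a_m$. Then $(\bP\bz)_u-M^{-1}\sum_ma_m=X_u/C_u$. The vector $\bP\bz$ has $\pi$-mean zero, so subtracting a constant cannot decrease its norm. Hence
\[
\|\bP\bz\|_\pi^2\le\sum_u\frac{X_u^2}{SC_u}.
\]
Fix $u$. Let $\hat a_m$ be the conditional mean of $a_m$ given the other clusters. Let $d_{m,u}$ be the change in $a_m$ when UE $u$ joins AP $m$. Both depend only on the other clusters, and
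\[
X_u=\sum_m(b_{m,u}-q_u)\hat a_m+\sum_m(b_{m,u}-q_u)^2d_{m,u}.
\]
The sum $\sum_m(b_{m,u}-q_u)^2$ equals the constant $v_u=C_u(1-q_u)$, and the covariance matrix of $(b_{m,u})_m$ has norm $v_u/(M-1)$. The first sum above therefore has second moment at most $2v_u\E a_1^2$. By Cauchy--Schwarz, the second has second moment at most $v_u^2\E d_{1,u}^2$. Consequently,
\begin{equation}\label{split}
\E\|\bP\bz\|_\pi^2\le\frac{4\nu U}{S}\E a_1^2+2\nu^2\sum_u\pi_u\E d_{1,u}^2 .
\end{equation}

We use two elementary facts. For integers $j\ge0$,
\begin{equation}\label{int}
\frac1{\max\{j,1\}^2}\le\frac6{(j+1)(j+2)}=6\int_0^1x(1-x)^j\,dx .
\end{equation}
Also, if $N'$ is the sum of all but at most two of the $b_v$, then $\E(1-x)^{N'}\le e^{2-Kx}$ for $x\in[0,1]$.

Since $\sum_vq_vz_v=0$, we have $Na_1=\sum_v(b_v-q_v)z_v$. Moreover,
\[
\E[(1-x)^{b_v}(b_v-q_v)^2]\le\nu q_v,\qquad
\big|\E[(1-x)^{b_v}(b_v-q_v)]\big|=xq_v(1-q_v)\le x\nu q_v .
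\]
Expand $(Na_1)^2$ and use $\sum_vq_vz_v^2=K$ and $\sum_vq_v|z_v|\le K$. Then \eqref{int} gives
\[
\E a_1^2\le6\int_0^1xe^{2-Kx}\big(\nu K+x^2\nu^2K^2\big)dx\lesssim\frac\nu K+\frac{\nu^2}{K^2}.
\]

Next suppose $b_u=1$. Then $d_{1,u}=z_u$ if $N=1$, and $d_{1,u}=(z_u-a_1)/(N-1)$ if $N\ge2$. Also, $\sum_ub_u(z_u-a_1)^2\le\sum_ub_uz_u^2$. Since $b_u$ is independent of $d_{1,u}$,
\[
\sum_u\pi_u\E d_{1,u}^2=\frac1K\E\sum_ub_ud_{1,u}^2
\le\sum_u\pi_uz_u^2\,\E\frac1{\max\{N-b_u,1\}^2}\le\frac{6e^2}{K^2}.
\]
Substitute both estimates in \eqref{split}. Using $S=KM$ and $U\le S$, we obtain $\E\|\bP\bz\|_\pi^2\lesssim\Lambda$.
\end{proof}

\subsection{From Contraction to the Last Iterate}

In the next lemma, $p$ is a free parameter. The proof combines an inexact-gradient inequality in the style of \cite{dgn} with a consensus recursion as in \cite{kol}. The first two phases of the schedule follow \cite{stich}. The cooldown and its analysis by suffix averages follow \cite{sz,jain,zg,def}.

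\begin{lemma}\label{l2}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $p\in(0,1]$. In \eqref{rec}, let the $\bP_t$ be any row-stochastic matrices with $\bm\pi^{\mathsf T}\bP_t=\bm\pi^{\mathsf T}$, each independent of the past and of the current noise. Suppose that \eqref{con} holds with $\lambda\le1-p$. Use \eqref{sched} with $\iota=32\alpha/p$, and assume $n\ge\iota+p^{-1}\ln(1/(p\min_u\pi_u))$. Then, for every $u$,
\[
\E F(\W_{u,T+1})-F^*\lesssim\frac{\sigma^2}{\mu\Ue n}+\frac{\beta\lambda(\zeta^2+p\sigma^2)}{\mu^2p^2n^2}+\mu D^2e^{-pn/(8\alpha)} .
\]
\end{lemma}

\begin{proof}
Define $s^2=\sigma^2/\Ue$, $G=\lambda(6\zeta^2+p\sigma^2)/p^2$, $\gamma=1-p/2$, and
\[
r_t=\E\|\Wb_t-\W^*\|^2,\qquad
\Delta_t=\E F(\Wb_t)-F^*,\qquad
V_t=\E\sum_u\pi_u\|\W_{u,t}-\Wb_t\|^2 .
\]
Throughout, $\eta_t\le p/(8\beta)$.

\emph{Step 1: two recursions.}
Let $\mathbf h=\sum_u\pi_u\nabla F_u(\W_{u,t})$ and $\bm\xi=\sum_u\pi_u\bm\xi_{u,t}$. Then $\mathbf d=\Wb_{t+1}-\Wb_t=-\eta_t(\mathbf h+\bm\xi)$ and $\E\|\bm\xi\|^2\le s^2$. Let $\bz$ be square-integrable and determined by the past. Apply smoothness and strong convexity of each $F_u$ at $\W_{u,t}$, and average over $u$:
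\[
F(\Wb_{t+1})-F(\bz)\le\langle\mathbf h,\Wb_{t+1}-\bz\rangle+\frac\beta2\|\mathbf d\|^2
+\frac\beta2\sum_u\pi_u\|\W_{u,t}-\Wb_t\|^2-\frac\mu2\|\Wb_t-\bz\|^2 .
\]
We also have
\[
2\eta_t\E\langle\mathbf h,\Wb_{t+1}-\bz\rangle
=\E\big[\|\Wb_t-\bz\|^2-\|\Wb_{t+1}-\bz\|^2-\|\mathbf d\|^2+2\eta_t^2\|\bm\xi\|^2\big].
\]
Since $\eta_t\beta\le1$, it follows that
\begin{equation}\label{one}
2\eta_t\E[F(\Wb_{t+1})-F(\bz)]\le(1-\mu\eta_t)\E\|\Wb_t-\bz\|^2-\E\|\Wb_{t+1}-\bz\|^2+2\eta_t^2s^2+\beta\eta_tV_t .
\end{equation}

Applying \eqref{con} to each coordinate gives
\[
V_{t+1}\le\lambda\,\E\sum_u\pi_u\|\W_{u,t}-\eta_t\nabla F_u(\W_{u,t})-\Wb_t\|^2+\lambda\eta_t^2\sigma^2 .
\]
The map $\mathbf w\mapsto\mathbf w-\eta_t\nabla F_u(\mathbf w)$ is nonexpansive. The norm in this sum is thus at most $\|\W_{u,t}-\Wb_t\|+\eta_t\|\nabla F_u(\Wb_t)\|$. Smoothness and convexity give $\E\sum_u\pi_u\|\nabla F_u(\Wb_t)\|^2\le2\zeta^2+4\beta\Delta_t$. With $(a+b)^2\le(1+p/2)a^2+(3/p)b^2$, we obtain
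\begin{equation}\label{V}
V_{t+1}\le\gamma V_t+f_t,\qquad f_t=p\eta_t^2\big(G+12\beta p^{-2}\Delta_t\big).
\end{equation}

\emph{Step 2: the first two phases.}
Put $\eta_0=\eta_1$ and $\Phi_t=r_t+\eta_{t-1}(2\Delta_t+4\beta V_t/p)$. Add $4\beta\eta_t/p$ times \eqref{V} to \eqref{one} with $\bz=\W^*$. On the right, $V_t$ has coefficient $(1-p/4)4\beta\eta_t/p$, and $\Delta_t$ has coefficient $48\beta^2\eta_t^3/p^2\le3\eta_t/4$. Since $\mu\eta_t\le p/8$ and $\eta_t\le\eta_{t-1}$,
\begin{equation}\label{Phi}
\Phi_{t+1}+\eta_t\Delta_t\le(1-\mu\eta_t)\Phi_t+2s^2\eta_t^2+4\beta G\eta_t^3 .
\end{equation}
For $t\le2n$ and $i\in\{1,2\}$, we have $\eta_{t-1}^i(1-\mu\eta_t)\le\eta_t^i(1-\mu\eta_t/2)$. This is clear for $t\le n$. For $t>n$, it follows from $1-4/j\le(1-1/j)^2(1-2/j)$ with $j=t-n+\iota$. Since $\Phi_1\le2D^2$, induction yields
\[
\Phi_{t+1}\le2D^2\prod_{i=1}^t(1-\mu\eta_i)+\frac{4s^2\eta_t+8\beta G\eta_t^2}{\mu},\qquad t\le2n .
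\]
Let $\bar\eta=\eta_{2n}$, so that $2\le\mu n\bar\eta\le4$. Define
\[
\mathcal B=\mu D^2e^{-pn/(8\alpha)}+s^2\bar\eta+\beta G\bar\eta^2 ,
\]
which has the order of the claimed bound. The last estimate, followed by summation of \eqref{Phi}, gives
\begin{equation}\label{warm}
\mu\Phi_{2n+1}\le8\mathcal B,\qquad \mu\sum_{t=2n+1}^{3n}\eta_t\Delta_t\le24\mathcal B .
\end{equation}

\emph{Step 3: the cooldown.}
In this step, all sums over rounds are restricted to $\{2n+1,\dots,3n\}$. Put
\[
e_t=\eta_t^2s^2+\tfrac12\beta\eta_tV_t,\qquad
H_k=\sum_{t\ge k}\eta_t,\qquad E_k=\sum_{t\ge k}e_t,\qquad
A_k=\frac1{H_k}\sum_{t\ge k}\eta_t\Delta_{t+1}.
\]
Summing \eqref{one} over $t\ge k$ with $\bz=\Wb_k$ gives $\Delta_k\ge A_k-E_k/H_k$. For $k<3n$, use this at $k+1$ in the identity $H_kA_k=\eta_k\Delta_{k+1}+H_{k+1}A_{k+1}$. The result is
\[
A_{k+1}\le A_k+E_{k+1}\big(H_{k+1}^{-1}-H_k^{-1}\big).
\]
The choice $\bz=\W^*$ gives $A_{2n+1}\le(r_{2n+1}/2+E_{2n+1})/H_{2n+1}$. Adding these inequalities, we find
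\[
\Delta_{3n+1}=A_{3n}\le\frac{r_{2n+1}}{2H_{2n+1}}+\sum_t\frac{e_t}{H_t}.
\]
Write $j_t=3n+1-t$. Then $\eta_t=\bar\eta j_t^2/n^2$ and $H_t\ge\eta_tj_t/3$, so
\begin{equation}\label{last}
\Delta_{3n+1}\le\mu r_{2n+1}+3s^2\bar\eta+\frac{3\beta}2\sum_t\frac{V_t}{j_t}.
\end{equation}

Let $\kappa_j=\sum_{l=1}^j\gamma^{j-l}/l$. We have $\kappa_{j-1}\le2\kappa_j$ and $\gamma^{j-1}\le\kappa_j$. Unrolling \eqref{V} therefore gives
\begin{equation}\label{unroll}
V_{3n+1}+\sum_t\frac{V_t}{j_t}\le3\Big(\kappa_nV_{2n+1}+\sum_t\kappa_{j_t}f_t\Big).
\end{equation}
Splitting the sum that defines $\kappa_j$ at $l=j/2$ shows that $\kappa_j\le4/(pj)+e^{-pj/4}(1+\ln j)$. Since $1+\ln j\le\ln(e/p)+pj$,
\[
pj^2\kappa_j\lesssim j+p^{-1}\ln(e/p)\lesssim n,\qquad 1\le j\le n .
\]
Thus $\kappa_n\lesssim1/(pn)$ and $p\kappa_{j_t}\eta_t\lesssim\bar\eta/n$. After multiplication by $\beta$, the right side of \eqref{unroll} is at most a constant times
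\[
\frac{\beta V_{2n+1}}{pn}+\beta G\bar\eta^2+\frac{\beta^2\bar\eta}{p^2n}\sum_t\eta_t\Delta_t
\le\mu\Phi_{2n+1}+\mathcal B+\mu\sum_t\eta_t\Delta_t\lesssim\mathcal B .
\]
Here we used $\beta\bar\eta\le p$, $\mu n\bar\eta\ge2$, and \eqref{warm}. Together with \eqref{last}, this proves $\Delta_{3n+1}+\beta V_{3n+1}\lesssim\mathcal B$.

\emph{Step 4: individual UEs.}
In the last phase, the average does not move, and $V_{T+1}\le(1-p)^nV_{3n+1}\le\pi_uV_{3n+1}$ for every $u$. Smoothness gives $F(\mathbf w)-F^*\le2(F(\mathbf w')-F^*)+\beta\|\mathbf w-\mathbf w'\|^2$. Hence
\[
\E F(\W_{u,T+1})-F^*\le2\Delta_{3n+1}+\beta V_{T+1}/\pi_u\lesssim\mathcal B .\qedhere
\]
\end{proof}

To prove Theorem~\ref{th1}, combine the two lemmas with $p=K/(K+2)$. The condition on $n$ holds because $1/(p\pi_u)\le S+2M$. Also, $n\ge T/5$. It remains to check that $\lambda/p^2\lesssim\Lambda$. For $K\ge1$, this follows from $p\ge1/3$. For $K<1$, we have $\min_uC_u\le S/2<M/2$. Then $\nu\ge1/2$, and $\lambda/p^2\le9/K^2\le36\Lambda$. \hfill$\square$

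\section{Proof of Theorem \ref{th2}}\label{appB}

By convexity, $\max_u\E F(\W_{u,T+1})\ge\E F(\Wb_{T+1})$. It suffices to bound from below the worst-case gap of $\Wb_{T+1}$, which we denote by $\mathcal G$. Different terms may come from different instances. Monotonicity is used only in the last subsection. We often use $1-x\ge e^{-2x}$ for $0\le x\le3/4$.

\subsection{Quadratic Instances}

Take $F_u(w)=\mu w^2/2$ for all $u$. The average then evolves in the same way under every clustering rule. If $\mu\sum_t\eta_t<1$, starting from $D$ without noise gives $\mathcal G\ge e^{-4}\mu D^2/2$, and we are done.

Otherwise, let $t_0$ be the largest index with $H=\sum_{t=t_0}^T\eta_t\ge1/\mu$. Then
\begin{equation}\label{H}
1\le\mu H\le\tfrac32,\qquad \mu(H-\eta_{t_0})\ge\tfrac12 .
\end{equation}
Starting from zero with independent noises $\pm\sigma$ gives
\begin{equation}\label{stat}
\mathcal G\ge\frac{\mu\sigma^2}{2\Ue}\sum_t\eta_t^2\prod_{i>t}(1-\mu\eta_i)^2
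\gtrsim\frac{\mu\sigma^2}{\Ue}\sum_{t\ge t_0}\eta_t^2\ge\frac{\sigma^2}{\mu\Ue T}.
\end{equation}

\subsection{An Instance That Accumulates Disagreement}

The next instance turns disagreement between UEs into a drift along a direction of low curvature. The use of a change in curvature to create a bias comes from \cite{wood,glas}. Losses that differ only by linear terms are also used in \cite{patel}.

Write $\mathbf w=(x,\by)\in\mathbb R\times\mathbb R^U$. Let $\theta=\alpha^{-1/2}$ and $\mathcal K=\{\mathbf w:\|\by\|\le\theta x\}$. Set $\W_1=\mathbf0$ and
\[
F_u(\mathbf w)=\frac\mu2\|\mathbf w\|^2+\frac\beta4\operatorname{dist}^2(\mathbf w,\mathcal K)+\langle\mathbf g_u,\by\rangle .
\]
Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient. Since $\alpha\ge2$, Assumptions \ref{a1} and \ref{a2} hold. Let $\mathbf e_u$ be the $u$th unit vector and $\bm\Pi=\one\bm\pi^{\mathsf T}$. We use two variants.
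\begin{itemize}
\item \emph{Heterogeneous:} $\mathbf g_u=\zeta(\mathbf e_u-\bm\pi)$ and there is no noise. Put $\mathbf A_t=\zeta(\mathbf I-\bm\Pi)$.
\item \emph{Noisy:} $\mathbf g_u=\mathbf0$ and $\bm\xi_{u,t}=(0,\sigma\varepsilon_{u,t}\mathbf e_u)$, with independent uniform signs $\varepsilon_{u,t}$. Put $\mathbf A_t=\sigma\operatorname{diag}(\varepsilon_{1,t},\dots,\varepsilon_{U,t})$.
\end{itemize}
In both variants, $\W^*=\mathbf0$, $F^*=0$, and Assumptions \ref{a3} and \ref{a4} hold.

For $x\ge0$, the distance to $\mathcal K$ equals $(\|\by\|-\theta x)_+/\sqrt{1+\theta^2}$. Hence
\[
-\partial_xF_u=-\mu x+\frac{\beta\theta(\|\by\|-\theta x)_+}{2(1+\theta^2)}\ge-\frac{3\mu}2x+\frac{\sqrt{\beta\mu}}3\|\by\|,
\qquad
\|\nabla_{\by}F_u-\mathbf g_u\|\le\beta\|\by\| .
\]
The equality and $\mu\eta_t\le1/2$ show by induction that all $x_{u,t}$ are nonnegative.

For a matrix $\mathbf Y$ with rows $\by_u$, write $\|\mathbf Y\|_1=\sum_u\pi_u\|\by_u\|$. Let $\mathbf Y_t$ have rows $\by_{u,t}$, and put $\delta_t=\E\|\mathbf Y_t\|_1$. The first coordinate of $\Wb_t$ satisfies
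\[
\E\bar x_{t+1}\ge\big(1-\tfrac32\mu\eta_t\big)\E\bar x_t+\tfrac13\sqrt{\beta\mu}\,\eta_t\delta_t .
\]
By \eqref{H} and $\E F(\Wb_{T+1})\ge\frac\mu2(\E\bar x_{T+1})^2$,
\begin{equation}\label{drift}
\mathcal G\gtrsim\beta\mu^2\Psi^2,\qquad\Psi=\sum_{t=t_0}^T\eta_t\delta_t .
\end{equation}

The other coordinates obey $\mathbf Y_{t+1}=\bP_t(\mathbf Y_t-\eta_t\mathbf R_t-\eta_t\mathbf A_t)$ with $\|\mathbf R_t\|_1\le\beta\|\mathbf Y_t\|_1$. Left multiplication by $\bP_t$ does not increase $\|\cdot\|_1$. For $a<t$, unrolling and the triangle inequality therefore give
\begin{equation}\label{win}
\delta_t+\delta_a+\beta\sum_{i=a}^{t-1}\eta_i\delta_i\ge
\E\Big\|\sum_{i=a}^{t-1}\eta_i\bP_{t-1}\cdots\bP_i\mathbf A_i\Big\|_1 .
\end{equation}
We say that a variant has \emph{response $\omega$ at scale $k$} if the right side is at least $\omega\sum_{i=a}^{t-1}\eta_i$ whenever $1\le t-a\le k$.

\subsection{Disagreement Left by the Aggregation}

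\begin{lemma}\label{l3}
Let $\max_u\pi_u\le1/2$, and put $\varrho=\nu_-/(\nu_-+K)$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{a5}, the two variants have responses $\varrho^k\zeta/2$ and $\varrho^k\sigma/\sqrt{8k}$, respectively, at every scale $k\ge1$.
\item[(b)] Let $K\ge1$. Under Assumption~\ref{a5} or any load-balanced policy, they have responses $c\sqrt{\Lambda_-}\,\zeta$ and $c\sqrt{\Lambda_-}\,\sigma$ at scale $1$, where $c>0$ is an absolute constant.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\overline\bP=\E\bP_t$. Jensen's inequality gives $\overline P_{uu}\ge1/(1+K-q_u)$. Since $\pi_u=q_u/K$, this implies
\[
\frac{\overline P_{uu}-\pi_u}{1-\pi_u}\ge\frac{1-q_u}{1+K-q_u}\ge\varrho .
\]
By the spectral theorem, $(\overline\bP^j)_{uu}-\pi_u$ is the $j$th moment of a nonnegative measure on $[0,1]$ of mass $1-\pi_u\ge1/2$. A second use of Jensen's inequality gives $(\overline\bP^j)_{uu}-\pi_u\ge\varrho^j/2$.

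In \eqref{win}, bound the norm of row $u$ from below by the absolute value of its $u$th entry, and move the expectation over the clusters inside the absolute value. The heterogeneous variant gives at least $\frac12\varrho^k\zeta\sum_i\eta_i$. The noisy variant gives at least
\[
\sigma\,\E\Big|\sum_i\eta_i(\overline\bP^{t-i})_{uu}\varepsilon_{u,i}\Big|
\ge\frac{\sigma\varrho^k}{2\sqrt2}\Big(\sum_i\eta_i^2\Big)^{1/2}\ge\frac{\sigma\varrho^k}{\sqrt{8k}}\sum_i\eta_i .
\]
Here we used Khintchine's inequality $\E|\sum_ic_i\varepsilon_i|\ge(\sum_ic_i^2/2)^{1/2}$ \cite{sza}.

(b) We may assume $\nu_->0$, so that $M\nu_-\ge1$. Drop the index $t$. Signs do not change row norms, so it suffices to prove $\E\|\mathbf X\|_1\gtrsim\sqrt{\Lambda_-}$ for $\mathbf X=\bP-\bm\Pi$ and for $\mathbf X=\bP$. Put $\phi_u=P_{uu}-\pi_u$. We first show that
\begin{equation}\label{diag}
\phi_u\ge0,\qquad\Pr\Big(\phi_u\ge\frac{\nu_-}{192K}\Big)\ge\frac1{24}.
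\end{equation}
For a load-balanced policy this is immediate, since $\phi_u=(1-q_u)/K$.

Under Assumption~\ref{a5}, let $I=\sum_{m\in\psi_u}N_m$ and $J=S-I=\sum_{v\ne u}|\psi_v\setminus\psi_u|$. Convexity gives $P_{uu}\ge C_u/I$, so $\phi_u\ge\pi_uJ/I\ge0$. Given $\psi_u$, the variable $J$ is a sum of independent hypergeometric variables. Its variance is at most its mean, which is
\[
(S-C_u)(1-q_u)\ge S\nu_-/2\ge1/2 .
\]
The Paley--Zygmund inequality gives $\Pr(J\ge S\nu_-/4)\ge1/12$. Since $\E I\le2C_uK$, Markov's inequality gives $\Pr(I>48C_uK)\le1/24$. This proves \eqref{diag}.

We now use the classical relation between the diagonal of a matrix and its rank. Both choices of $\mathbf X$ have $X_{uu}\ge\phi_u$. Both have rank at most $M$, because $\bP-\bm\Pi=\bP(\mathbf I-\bm\Pi)$. Let $\mathbf x_u$ be the rows of $\mathbf X$, and let $\mathbf Q$ be the orthogonal projection onto their span. Then $X_{uu}=\langle\mathbf x_u,\mathbf Q\mathbf e_u\rangle\le\|\mathbf x_u\|Q_{uu}^{1/2}$ and $\sum_uQ_{uu}\le M$. H\"older's inequality gives
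\[
\sum_u(\pi_u\phi_u)^{2/3}\le\|\mathbf X\|_1^{2/3}M^{1/3},
\qquad
1=\sum_u\pi_u\le\Big(\sum_u\pi_u^{2/3}\Big)^{3/4}\Ue^{-1/4}.
\]
Taking expectations and using \eqref{diag} and Jensen's inequality, we obtain $\E\|\mathbf X\|_1\gtrsim(\nu_-/K)\sqrt{\Ue/M}$. In addition, $\E\|\mathbf X\|_1\ge\sum_u\pi_u\E\phi_u\gtrsim\nu_-/K$. These two bounds prove (b).
\end{proof}

\subsection{Summation over Blocks}

A \emph{block} is a set $B$ of consecutive rounds in $\{t_0,\dots,T\}$ with $\max B-\min B\le k$. With all indices in $B$, define
\[
H_B=\sum_t\eta_t,\qquad \Psi_B=\sum_t\eta_t\delta_t,\qquad \Theta_B=\sum_{a\le i<t}\eta_a\eta_i\eta_t .
\]

\begin{lemma}\label{l4}
Suppose that a variant has response $\omega$ at a scale $k\le T/\alpha$. Consider at most $2T/k$ blocks that cover each round at most twice. Suppose that there are numbers $h_B\ge0$ with $\Theta_B\ge h_B^3/12$ and $\sum_Bh_B\ge1/(2\mu)$. Then
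\[
\mathcal G\gtrsim\frac{\beta k^2\omega^2}{\mu^2T^2}.
\]
\end{lemma}

\begin{proof}
For $a<t$ in $B$, \eqref{win} gives $\delta_t+\delta_a+\beta\Psi_B\ge\omega\sum_{i=a}^{t-1}\eta_i$. Multiply by $\eta_a\eta_t$ and sum over these pairs:
\[
\Psi_BH_B(1+\beta H_B)\ge\omega\Theta_B\ge\omega h_B^3/12 .
\]
Take cube roots, sum over the blocks, and apply H\"older's inequality. With \eqref{H}, this gives
\[
\frac{\omega}{96\mu^3}\le\Big(\sum_B\Psi_B\Big)\Big(\sum_BH_B\Big)\sum_B(1+\beta H_B)
\le2\Psi\cdot\frac3\mu\cdot\Big(\frac{2T}k+3\alpha\Big).
\]
Thus $\Psi\gtrsim k\omega/(\mu^2T)$, and \eqref{drift} applies.
\end{proof}

\subsection{Nonincreasing Schedules}

For the integers $j\ge0$ with $t_0+jk<T$, take the blocks
\[
B_j=\{t_0+jk,\dots,\min\{t_0+(j+1)k,\,T\}\}.
\]
Put $h_B=H_B-\eta_{\min B}$. Then $\sum_Bh_B=H-\eta_{t_0}\ge1/(2\mu)$. Monotonicity gives
\[
\Theta_B\ge\sum_{a\le i<t}\eta_{a+1}\eta_{i+1}\eta_t=\sum_{\min B<a\le i\le t}\eta_a\eta_i\eta_t\ge h_B^3/6 .
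\]
Hence Lemma~\ref{l4} applies at every scale $k\le T/\alpha$.

If $K\ge1$, take $k=1$ and use Lemma~\ref{l3}(b). One of the variants has $k^2\omega^2\gtrsim\Lambda_-(\zeta^2+\sigma^2)$.

If $K<1$, no load-balanced policy exists, so Assumption~\ref{a5} holds. Take $k=\lfloor1/K\rfloor\le1/p\le T/\alpha$. Since $q_u=K\pi_u\le1/2$, we have $\varrho\ge1/(1+2K)$ and $\varrho^k\ge e^{-2}$. By Lemma~\ref{l3}(a), one of the variants has
\[
k^2\omega^2\gtrsim\frac{\zeta^2+K\sigma^2}{K^2}\gtrsim\Lambda_-(\zeta^2+p\sigma^2),
\]
where the last step uses $\Ue\le S<M$ and $p\le K$. In both cases, Lemma~\ref{l4} and \eqref{stat} give \eqref{lb}. \hfill$\square$

\section{Proof of Theorem \ref{th3}}\label{appC}

Write $A=\sigma^2/(\mu\Ue T)$, so that $A\Xi=\beta(\sigma^2+\zeta^2)/(\mu^2T^2)$.

\subsection{Upper Bound}

The initial rounds with learning rate zero change nothing. Each group of $k_*$ rounds is one step of \eqref{rec} whose mixing matrix is a product of $k_*$ independent matrices. By Lemma~\ref{l1}, this product satisfies \eqref{con} with $\lambda=\lambda_0^{k_*}$, where
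\[
\lambda_0=\frac2{2+K}\le\min\Big\{\frac23,\ (1+K)^{-1/2}\Big\}.
\]
Apply Lemma~\ref{l2} with $p=1/3$ and $n=\lfloor T/(4k_*)\rfloor\ge T/(5k_*)$. It gives
\[
\mathcal E_T(\bm\eta)\lesssim k_*A\big(1+k_*\lambda_0^{k_*}\Xi\big)+\mu D^2e^{-T/(120\alpha k_*)} .
\]
We have $k_*\lambda_0^{k_*/2}\lesssim1$ and $\lambda_0^{k_*/2}\le(1+K)^{-\chi}\le1/(1+\Xi)$. Since $k_*\le5\chi$, the upper bound in \eqref{all} follows.

\subsection{Lower Bound}

Fix any schedule. The hypotheses imply $\pi_u=q_u/K\le1/2$ and $\varrho\ge1/(1+2K)\ge(1+K)^{-2}$. As in Appendix~\ref{appB}, either $\mathcal G\gtrsim\mu D^2$ or \eqref{H} holds. Assume the latter, and put $k=\lfloor(\chi-1)/4\rfloor$. If $k=0$, then $\chi<5$ and \eqref{stat} suffices. Otherwise $\Xi\ge1$ and
\[
\chi/9\le k\le T/\alpha,\qquad \Xi\varrho^{2k}\ge\frac{\Xi}{1+\Xi}\ge\frac12 .
\]

Partition $\{t_0,\dots,T\}$ into at most $2T/k$ blocks of at most $k$ rounds. Let $Q_B=\sum_{t\in B}\eta_t^2$. Call $B$ \emph{concentrated} if $Q_B>H_B^2/6$.

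Suppose first that the concentrated blocks carry at least half of $H$. By Cauchy--Schwarz,
\[
\sum_{t\ge t_0}\eta_t^2\ge\frac16\cdot\frac{(H/2)^2}{2T/k}\gtrsim\frac{k}{\mu^2T}.
\]
Then \eqref{stat} gives $\mathcal G\gtrsim kA$.

Suppose instead that the remaining blocks carry at least half of $H$. Each of them satisfies
\[
\Theta_B\ge\sum_{a<i<t}\eta_a\eta_i\eta_t\ge\frac{H_B^3-3H_BQ_B}{6}\ge\frac{H_B^3}{12}.
\]
Apply Lemma~\ref{l4} to these blocks with $h_B=H_B$, using the larger of the two responses in Lemma~\ref{l3}(a). We obtain
\[
\mathcal G\gtrsim\frac{\beta\varrho^{2k}(k^2\zeta^2+k\sigma^2)}{\mu^2T^2}\ge kA\,\Xi\varrho^{2k}\ge\frac{kA}2 .
\]
In both cases, $\mathcal E_T(\bm\eta)\ge\mathcal G\gtrsim\chi A$. \hfill$\square$

\end{document}
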